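# Greedy algorithms that compete with the best update sequence for entropy-regularized optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn, Greenkhorn and Greedy Stochastic Sinkhorn algorithms solve entropy-regularized optimal transport by rescaling rows and columns, and differ only in the order in which they do so. We give an algorithm, with $O(n)$ operations per update, that competes on every instance with the best sequence of updates chosen in hindsight. If some sequence of cost $M$ divides the $\ell_1$ marginal error $\delta$ by four, then our algorithm halves the error in $O(M\log(3+M/\delta))$ updates. The cost of a sequence is its length plus the logarithmic size of the final scaling vectors. With restarts, the algorithm is optimal on every class of instances that is closed under updates, up to logarithmic factors and a factor two in the accuracy. The proof also characterizes the optimal cost of an individual instance. Finally, we give instances on which the algorithm is $\Omega(n)$ times faster than Sinkhorn, Greenkhorn and every Greedy Stochastic Sinkhorn method at once.

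## 1 Introduction

Since the work of Cuturi (2013), optimal transport (OT) distances have commonly been computed by adding an entropic penalty and solving the resulting matrix scaling problem. The Sinkhorn algorithm normalizes all rows and then all columns. The Greenkhorn algorithm of Altschuler, Weed and Rigollet (2017) normalizes only the row or column with the largest violation.

Abid and Gower (2018) observed that the best single update need not begin the best sequence of updates. They proposed a family of randomized selection rules, and their experiments show that the choice of rule matters. Their convergence bound, however, is the same for every rule. This leaves open how rows and columns should be selected, and how much the best selection can gain.

Later work sharpened the worst-case bounds for Sinkhorn and Greenkhorn (Dvurechensky, Gasnikov and Kroshnin 2018; Lin, Ho and Jordan 2022; Luo, Yang and Wei 2023), treated batches (Kostic, Salzo and Pontil 2022), and gave finer analyses of Sinkhorn (He 2026; Wang 2026). For general coordinate descent, Nutini et al. (2015) compare rates for greedy and uniform selection. Gower et al. (2019) point out that optimal adaptive sampling is difficult even for linear systems, because each choice affects all later iterates. To our knowledge, no algorithm for matrix scaling has been compared with the best sequence of updates for the given instance.

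**Our contribution:** We introduce the *Anchored Greenkhorn* algorithm, which discounts the violation of a row or column according to how far it has already been rescaled. On every instance it halves the error within a logarithmic factor of the optimal cost of quartering it (Theorem 3). Its restarted version inherits, up to logarithmic factors, the guarantees of every selection rule on classes closed under updates (Corollary 5). Both results follow from one explicit quantity, built from a weighted $\ell_{1/2}$ distance, which bounds every sequence from below and our algorithm from above (Theorem 4). Sinkhorn, Greenkhorn and Greedy Stochastic Sinkhorn have no such guarantee (Theorem 12).

### 1.1 Entropic regularization and matrix scaling

Let $r,c\in\mathbb R^n$ be positive probability vectors, and let $U_{r,c}$ be the set of nonnegative matrices with row sums $r$ and column sums $c$. Given a cost matrix $C\ge0$ and $\lambda>0$, the regularized OT problem is
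$$\min_{T\in U_{r,c}}\ \langle T,C\rangle+\frac1\lambda\sum_{i,j}T_{ij}\log T_{ij}.$$
Its solution is the matrix of the form $D(u)AD(v)$ that lies in $U_{r,c}$. Here $A=\exp(-\lambda C)$ entrywise, and $D(u)$ is the diagonal matrix with diagonal $u$. Our results hold for every nonnegative $A$ with no zero row or column.

**Notation:** A *line* is a row or a column. We index rows by $i$, columns by $j$, and the $2n$ lines by $a$ or $b$. A scaling is described by $z\in\mathbb R^{2n}$, with $z_i=\log u_i$ and $z_j=-\log v_j$, so that the scaled matrix is
$$A(z)_{ij}=A_{ij}\exp(z_i-z_j).$$
Let $s_a(z)$ be the sum of line $a$ in $A(z)$, and let $w=(r,c)$ be the vector of targets. The signed residuals and the error are
$$e_i(z)=w_i-s_i(z),\qquad e_j(z)=s_j(z)-w_j,\qquad \operatorname{dist}(z)=\|e(z)\|_1 .$$
We write $\delta=\operatorname{dist}(0)$ and assume $\delta>0$. Positive and negative parts are denoted $x^\pm$. All constants in $O(\cdot)$ are absolute.

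### 1.2 Selection rules and the best sequence in hindsight

An *exact update* multiplies a line $a$ by $w_a/s_a$. Greenkhorn applies it to the line with the largest violation
$$\rho_a=s_a-w_a+w_a\log(w_a/s_a).$$
Greedy Stochastic Sinkhorn samples $a$ with probability proportional to $\varphi(\rho_a)$, where $\varphi$ is a nondecreasing function that is positive on $(0,\infty)$. Our benchmark contains these methods and their damped versions.

**Definition 1.** An *update* multiplies one line $a$ by a factor between $1$ and $w_a/s_a$, endpoints included. A *schedule* is a sequence $0=z^0,z^1,\dots,z^N$ in which each point is obtained from the previous one by an update. Its *cost* is $N+\|z^N\|_1$. We write $\operatorname{OPT}(A,\epsilon)$ for the infimum of the costs of schedules with $\operatorname{dist}(z^N)\le\epsilon$.

A schedule may be chosen with full knowledge of the solution, and nothing is charged for finding it.

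The term $\|z^N\|_1=\|\log u\|_1+\|\log v\|_1$ rules out a degenerate shortcut. After multiplication by a small constant, every positive matrix has an exact scaling with $u,v\ge1$, and simply writing down that scaling is a schedule of length $2n$. For schedules whose factors lie in $[1/\Gamma,\Gamma]$, the cost is at most $N(1+\log\Gamma)$. This covers Sinkhorn after its first pass over rows and columns, with $\Gamma=1/\min_a w_a$ (Wang 2026, Lemma 2.5). Corollary 5 also gives a comparison in terms of $N$ for arbitrary schedules.

### 1.3 Related techniques

The closest lower bounds that we know concern moving a nonnegative mass on a graph by linear toppling moves. Paterson et al. (2009) treat the line using an energy inequality. Florescu, Peres and Rácz (2017) treat lattices and other families of graphs by first smoothing the mass with a divisible sandpile. Lemma 9 uses both ideas. Our residuals have two signs, and the way they spread changes with the iterate.

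Obtaining a weak-type $(1,1)$ inequality from an obstacle problem is the method of Ouyang, Spector and Stockdale (2026) for Riesz transforms. Thresholded updates that leave part of the residual in place appear in the push algorithm of Andersen, Chung and Lang (2006). The monotonicity properties behind Lemmas 6 and 7 are classical. We prove all the lemmas that we use.

## 2 Anchored Greenkhorn

A line can keep a large violation for a long time while its updates do nothing to reduce the error. To avoid spending all our effort on such a line, we require a larger residual from it as it moves away from the starting point $z=0$, which we call the *anchor*. Moves back towards the anchor are accepted more readily.

**Definition 2.** Given a level $\theta>0$ and a number $K\ge1$, put
$$m_a(t)=1+|t|+\sqrt{w_a|t|/\theta}.$$
A line $a$ is *outward* if $e_az_a\ge0$, and *inward* otherwise. It is *active* if it is outward and $|e_a|\ge\theta\, m_a(z_a)$, or if it is inward and $|e_a|\ge\theta\, m_a(z_a)/K$.

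For small relative errors we have $\rho_a\approx e_a^2/(2w_a)$. The square-root term therefore tests the ratio $\rho_a/|z_a|$, where Greenkhorn looks at $\rho_a$ alone.

> **Algorithm 1: Anchored Greenkhorn**
>
> **Data:** $A,r,c$ and $0<\epsilon<\delta$.
>
> **Initialization:** $z=0$, $\ \theta=\delta$, $\ I=\lceil\log_2(\delta/\epsilon)\rceil+5$, $\ K=48I$.
>
> **While** $\operatorname{dist}(z)>\epsilon$:
>
> 1. If no line is active, replace $\theta$ by $\theta/4$ and go to the next iteration.
> 2. Choose any active line $a$, and set $t=\left|\log\min\left\{2,\frac{s_a+w_a}{2s_a}\right\}\right|$.
> 3. If $a$ is inward, replace $t$ by $\min\{t,|z_a|\}$.
> 4. Set $z_a\leftarrow z_a+\operatorname{sign}(e_a)\,t$.
>
> **Result:** $z$ with $\operatorname{dist}(z)\le\epsilon$.

Each step removes half of the residual of the chosen line, except that it never more than doubles a line and never crosses the anchor. It is an update with factor in $[1/2,2]$. The algorithm thus produces a schedule whose cost is at most twice its length.

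The *restarted* algorithm calls Algorithm 1 repeatedly until the error is at most $\epsilon$. Each call uses the current matrix as its anchor and has target $\max\{\epsilon,\delta'/2\}$, where $\delta'$ is the current error.

## 3 Convergence analysis

We first state the results and discuss their consequences. They hold for every way of choosing among the active lines.

**Theorem 3.** *Let $0<\epsilon<\delta$ and suppose that $M=\operatorname{OPT}(A,\epsilon/2)$ is finite. Then Algorithm 1 stops after*
$$O\!\left(\frac\delta\epsilon\,\log^2\!\Big(\frac{2\delta}\epsilon\Big)\; M\log\Big(3+\frac M\delta\Big)\right)$$
*updates. In particular, it halves the error in $O(M\log(3+M/\delta))$ updates, where $M=\operatorname{OPT}(A,\delta/4)$.*

The proof goes through a quantity that does not refer to schedules. For $y\in\mathbb R^{2n}$, define
$$Q(y)=\sum_{a:\,y_a\ne0}(1+|y_a|),\qquad \Phi(y)=\sum_a\sqrt{w_a|y_a|},\qquad H(y)=Q(y)+\frac{\Phi(y)^2}{\delta}.$$

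**Theorem 4.**

*(i) If a schedule of cost $M$ ends at $y$, then $H(y)\le 9M\log(3+\|y\|_\infty/\delta)$.*

*(ii) Let $0<\epsilon<\delta$, and let $y$ be any vector with $\operatorname{dist}(y)\le\epsilon/2$. Then Algorithm 1 stops after $O\big(\tfrac\delta\epsilon\log^2(\tfrac{2\delta}\epsilon)\,H(y)\big)$ updates.*

Theorem 3 follows by applying both parts to schedules whose costs approach $\operatorname{OPT}(A,\epsilon/2)$, since $\|y\|_\infty$ is at most the cost.

Restarting removes the factor $\delta/\epsilon$ when we compare guarantees over a class. Call a class $\mathcal F$ of instances $(A,r,c)$ *closed* if updating the matrix of a member always gives another member.

**Corollary 5.** *Let $\mathcal F$ be closed, and suppose that $\operatorname{OPT}(A,\epsilon/2)\le M$ throughout $\mathcal F$. On any member with error $\delta>\epsilon$, the restarted algorithm stops after*
$$O\big(M\log(3+M/\epsilon)\,\log(2\delta/\epsilon)\big)$$
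*updates.*

*Suppose instead that every member has an exact scaling $z^*$ with $\|z^*\|_\infty\le R$, and can be brought to error $\epsilon/2$ by at most $N$ updates of any size. Then the bound is*
$$O\big((N+nR)\log(3+R/\epsilon)\,\log(2\delta/\epsilon)\big).$$

These statements have the following consequences.

1. **The optimal cost of an instance.** Let $H^*(\epsilon)=\inf\{H(y):\operatorname{dist}(y)\le\epsilon\}$ and $M=\operatorname{OPT}(A,\delta/2)$. When $H^*(\delta/4)$ is finite, Theorem 4 gives
$$\frac{H^*(\delta/2)}{9\log(3+M/\delta)}\ \le\ M\ \le\ O\big(H^*(\delta/4)\big).$$
The matrix enters only through its initial error and its sets of approximate scalings.

2. **Optimality for each transport problem.** Fix one problem, with solution $P$. By Lemma 6, the warm starts $\{P(z):\|z\|_\infty\le R\}$ form a closed class. Corollary 5 therefore applies even against a selection rule designed for this one problem.

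3. **The worst case.** If $\|z^*\|_\infty\le R$, then $H(z^*)\le2n(1+R)+4nR/\delta$. By Lemma 6 the same $R$ is valid at every restart. Summing over restarts gives $O\big(nR/\epsilon+n(1+R)\log(2\delta/\epsilon)\big)$ updates. For $A=\exp(-\lambda C)$ one can take $R=\lambda\max_{ij}C_{ij}+\log(n/\min_aw_a)$, as the scaling equations show after normalizing $\max_jv_j=1$. The leading term has the order of the improved Sinkhorn and Greenkhorn bounds cited in the introduction.

### 3.1 Useful lemmas

The dual objective
$$f(z)=\sum_{i,j}A_{ij}\exp(z_i-z_j)-\sum_ir_iz_i+\sum_jc_jz_j$$
is convex, and $\nabla f=-e$. The following facts are immediate from the definitions.

- The residuals sum to zero, so $\sum_ae_a^+=\sum_ae_a^-=\operatorname{dist}/2$.
- The residual $e_a(z)$ is strictly decreasing in $z_a$ and nondecreasing in every other coordinate. It does not change when a constant is added to all coordinates.
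- Raising $z_a$ is an update exactly when the move ends with $e_a\ge0$. Lowering $z_a$ is an update exactly when the move ends with $e_a\le0$.
- Exchanging rows and columns replaces $(z,e)$ by $(-z,-e)$.

The first lemma says that the error decreases only when residuals of opposite signs cancel.

**Lemma 6.** *For every update of a line $b$ there are numbers $\kappa_a\ge0$, $a\ne b$, with the following properties. The error decreases by $2\sum_a\kappa_a$, and neither $e_a^+$ nor $e_a^-$ decreases by more than $\kappa_a$.*

*Moreover, if $e(z^*)=0$, then no update increases $\|z-z^*\|_\infty$.*

We call $\kappa_a$ the amount *cancelled* at $a$.

*Proof.* Let $\sigma$ be the sign of $e_b$, and suppose that $|e_b|$ decreases by $\Delta$. Every other residual changes by $\sigma\Delta_a$, where $\Delta_a\ge0$ and $\sum_{a\neq b}\Delta_a=\Delta$. Put $\kappa_a=\min\{\Delta_a,(\sigma e_a)^-\}$. Then
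$$|e_a+\sigma\Delta_a|=|e_a|+\Delta_a-2\kappa_a .$$
The part of $e_a$ with sign $-\sigma$ decreases by $\kappa_a$, and the other part does not decrease. Summing over $a$ proves the first claim.

Let $R=\|z-z^*\|_\infty$. If an update raised $z_b$ above $z_b^*+R$, it would end with $e_b<e_b(z^*+R\mathbf 1)=0$, which is impossible. Lowering is symmetric. ∎

The next lemma compares two scalings. Say that a line $a$ *lags behind $y$* at $z$ if $e_a(z)(y_a-z_a)>0$.

**Lemma 7.** *Let $z,y\in\mathbb R^{2n}$. If a set $S$ of lines satisfies $z_a-y_a\ge z_b-y_b$ for all $a\in S$ and $b\notin S$, then*
$$\sum_{a\in S}e_a(z)\le\tfrac12\operatorname{dist}(y).\tag{1}$$
*Consequently,*
$$\operatorname{dist}(z)\le\operatorname{dist}(y)+2\sum_{a\text{ lags behind }y}|e_a(z)|.\tag{2}$$

*Proof.* We have
$$\sum_{a\in S}e_a(z)=\sum_{i\in S}r_i-\sum_{j\in S}c_j-\sum_{i\in S,\,j\notin S}A(z)_{ij}+\sum_{i\notin S,\,j\in S}A(z)_{ij}.$$
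By hypothesis, the entries in the third sum are at least as large at $z$ as at $y$, and those in the fourth sum are at most as large. Hence $\sum_Se_a(z)\le\sum_Se_a(y)\le\operatorname{dist}(y)/2$.

For (2), take $S=\{a:z_a>y_a\}\cup\{a:z_a=y_a,\ e_a(z)>0\}$. The lagging lines are exactly those outside $S$ with positive residual and those in $S$ with negative residual. So the left side of (1) equals $\operatorname{dist}(z)/2$ minus the sum in (2). ∎

**Lemma 8.** *An update that moves $z_a$ by a distance $x$ decreases $f$ by at least $w_a\psi(x)$, where $\psi(x)=x^2/(2+x)$. The function $\psi$ is convex on $[0,\infty)$.*

*Proof.* At distance $\xi$ before the end of the move we have $|\log(s_a/w_a)|\ge\xi$. At that point $f$ decreases at rate
$$|e_a|\ \ge\ w_a\big(1-\exp(-\xi)\big)\ \ge\ w_a\big(1-(1+\xi/2)^{-2}\big)=w_a\psi'(\xi).$$
Integrate over $0\le\xi\le x$. Convexity holds because $\psi'$ is increasing. ∎

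The next lemma is the main step of the lower bound. It limits how far any schedule can move the lines, in terms of the initial error and the update counts alone.

**Lemma 9.** *Suppose that a schedule ends at $y$ and updates each line $a$ exactly $n_a$ times. Then, for every $t>0$,*
$$\sum_{a:\,|y_a|>t}\frac{w_a}{2n_a+t}\le\frac{4\delta}t .$$

*Proof.* Let the schedule be $z^0,\dots,z^N$. Put $W=\{a:n_a\ge1\}$ and $\gamma_a=w_at/(2n_a+t)$. By the symmetry between rows and columns, it suffices to prove
$$\sum_{a:\,y_a>t}\gamma_a\le2\delta.\tag{3}$$

*An obstacle problem.* Fix $Z>\max_k\|z^k\|_\infty$. Let $h$ minimize $f(x)+\frac12\sum_a\gamma_ax_a$ over the box defined by $0\le x_a\le Z$ for $a\in W$ and $x_a=0$ for $a\notin W$. For $a\in W$, the optimality conditions are
$$h_a>0\ \Rightarrow\ e_a(h)\ge\gamma_a/2,\qquad\quad h_a<Z\ \Rightarrow\ e_a(h)\le\gamma_a/2.\tag{4}$$
The set $S=\{a:e_a(h)>0\}$ contains the support of $h$. So (1) applies to $S$ and the pair $(h,0)$. Together with (4), it gives
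$$\sum_ae_a(h)^+\le\frac\delta2,\qquad\quad\sum_{a:\,h_a>0}\gamma_a\le\delta.\tag{5}$$

*A sequence of updates starting from $h$.* Define $x^k=\max\{h,z^0,\dots,z^k\}$ coordinatewise, so that $x^0=h$. Suppose that $x^k\ne x^{k-1}$. These vectors differ only on the line $a$ updated at step $k$, and
$$x^k_a=z_a^k>x_a^{k-1}\ge z_a^{k-1}.$$
The schedule raised $z_a$, so $e_a(z^k)\ge0$. Since $x^k\ge z^k$ with equality at $a$, we also have $e_a(x^k)\ge0$. Therefore $x^{k-1}\to x^k$ is an update.

*The energy inequality.* Put $g=x^N-h\ge0$, which vanishes outside $W$. For $a\in W$, the number $g_a$ is a sum of $n_a$ nonnegative increments. Lemma 8, Jensen's inequality and the convexity of $f$ give
$$\sum_{a\in W}\frac{w_ag_a^2}{2n_a+g_a}=\sum_{a\in W}w_an_a\psi\Big(\frac{g_a}{n_a}\Big)\ \le\ f(h)-f(x^N)\ \le\ \sum_ae_a(h)g_a.\tag{6}$$
Let $G=\{a:g_a>t\}$. The left side of (6) is at least $\sum_G\gamma_ag_a$. On $G$ we have $h_a<Z$, so by (4) and (5) the right side is at most $\frac12\sum_G\gamma_ag_a+t\delta/2$. It follows that $\sum_G\gamma_ag_a\le t\delta$, and hence $\sum_G\gamma_a\le\delta$.

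Finally, if $y_a>t$, then either $h_a>0$ or $a\in G$. With (5), this proves (3). ∎

We now turn to Algorithm 1. Its analysis uses the potential
$$B_\theta(z)=\theta\sum_{a:\,z_a\ne0}m_a(z_a)=\theta\,Q(z)+\sqrt\theta\,\Phi(z).$$
Note that $B_{\theta/4}(z)\le B_\theta(z)/2$.

**Lemma 10.** *An outward step increases $B_\theta$ by at least $\theta/8$. An inward step decreases it by at least $\theta/(8K)$. Immediately after an outward step on $a$, the numbers $z_a$ and $e_a$ are nonzero and have the same sign, and*
$$\theta\,m_a(z_a)\le6|e_a|.\tag{7}$$

*Proof.* Let $E=|e_a|$ before the step, and put $x=E/w_a$. The length $t$ chosen in step 2 of the algorithm satisfies
$$\tfrac14\min\{1,x\}\le t\le\min\{\log2,\ \tfrac32x\}.\tag{8}$$
To check this, consider the two cases.

- If $s_a<w_a$, then $x<1$ and $t=\log\min\{2,\,1+\frac{x}{2(1-x)}\}\ge\log(1+x/2)\ge x/3$. Also $t\le x$ when $x\le1/2$, and $t\le\log2\le3x/2$ otherwise.
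- If $s_a>w_a$, then $t=\log\frac{1+x}{1+x/2}$. This lies between $\frac{x}{2(1+x)}$ and $\min\{\log2,x/2\}$.

Let $p$ and $p'$ be the values of $\sqrt{w_a|z_a|/\theta}$ before and after the step.

Suppose that the step is outward. If $x\ge1$, then $|z_a|$ increases by at least $1/4$. If $x<1$, then
$$p'^2-p^2=\frac{w_at}\theta\ge\frac E{4\theta}\ge\frac{1+p}4,$$
so $p'\ge p+1/8$. In both cases $B_\theta$ increases by at least $\theta/8$.

Since $E/\theta\ge m_a(z_a)\ge1$ before the step, (8) shows that the new value of $m_a$ is at most
$$\frac E\theta+\log2+\sqrt{\frac{3E}{2\theta}}\ \le\ \frac{3E}\theta .$$
The residual keeps its sign and has magnitude at least $E/2$. This proves (7).

Suppose that the step is inward. If it reaches zero, then $B_\theta$ decreases by at least $\theta$. Otherwise its length satisfies (8). If $x\ge1$, then $|z_a|$ decreases by at least $1/4$. If $x<1$, then $p^2-p'^2\ge(1+p)/(4K)$, and dividing by $p+p'\le2p$ gives $p-p'\ge1/(8K)$. ∎

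A *stage* is the part of the run during which $\theta$ has a given value. By (7), a line that has moved outward holds a residual that must be cancelled before the line can turn back. This bounds the total outward movement.

**Lemma 11.** *In any initial segment of a stage that begins with error $\delta'$, the outward steps increase $B_\theta$ by at most $6\delta'$ in total.*

*Proof.* For each line $a$, list the steps made on $a$ in this segment. Call a maximal block of consecutive outward steps in that list a *run*. Let $L$ be the value of $|e_a|$ immediately after the last step of a run. By (7), the run increases $B_\theta$ by at most $6L$.

If the segment contains a later step on $a$, then the next such step is inward, so $e_a$ has changed sign in the meantime. By Lemma 6, at least $L$ was cancelled at $a$ between the two steps. If there is no later step on $a$, then $L$ is at most the amount later cancelled at $a$ plus the final value of $|e_a|$.

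For different runs on the same line, these time intervals are disjoint. If the segment ends with error $\delta''$, then Lemma 6 gives
$$\sum_{\text{runs}}L\le\frac{\delta'-\delta''}2+\delta''\le\delta'. \qquad\blacksquare$$

### 3.2 Proof of Theorem 4

**Part (i).** Use the notation of Lemma 9. Give each $a\in W$ the weight $\mu_a=w_a/(2n_a+|y_a|)$. The total weight is at most $1$, because $\sum_aw_a=2$. By Lemma 9, the lines with $|y_a|>t$ have total weight at most $4\delta/t$. Therefore
$$\sum_{a\in W}\mu_a|y_a|\le\int_0^{\|y\|_\infty}\min\Big\{1,\frac{4\delta}t\Big\}\,dt\le4\delta\log\Big(3+\frac{\|y\|_\infty}\delta\Big).$$
Since $y$ vanishes outside $W$, the Cauchy–Schwarz inequality gives
$$\Phi(y)^2\le\Big(\sum_{a\in W}(2n_a+|y_a|)\Big)\Big(\sum_{a\in W}\mu_a|y_a|\Big)\le8M\delta\log\Big(3+\frac{\|y\|_\infty}\delta\Big).$$
Together with $Q(y)\le M$, this proves the claim.

**Part (ii).** Stage $k\ge0$ has level $\theta_k=\delta4^{-k}$. All statements below concern stages that the algorithm actually starts. Let $\delta_k\in(\epsilon,\delta]$ be the error at the start of stage $k$, and define
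$$\beta_0=6\delta,\qquad\beta_{k+1}=\tfrac12\beta_k+6\delta_{k+1}.\tag{9}$$
Then $\beta_k\le12\delta$ for all $k$.

*The length of a stage.* By Lemma 11, the inequality $B_{\theta/4}\le B_\theta/2$ and induction, the value of $B_{\theta_k}$ at the start of stage $k$, plus all its increases during that stage, is at most $\beta_k$. The potential is nonnegative, so its decreases also total at most $\beta_k$. By Lemma 10, stage $k$ contains at most
$$8(K+1)\,\beta_k/\theta_k\tag{10}$$
steps.

*The error after a stage.* Suppose that stage $k+1$ starts at $z$. Then no line is active at level $\theta_k$. We apply (2) to $z$ and $y$.

An outward line that lags behind $y$ has $|y_a|>|z_a|$, and so $|e_a|<\theta_km_a(y_a)$. These lines have total residual at most $B_{\theta_k}(y)$. An inward line has $z_a\neq0$ and $|e_a|<\theta_km_a(z_a)/K$. These lines have total residual at most $\beta_k/K$. Since $\operatorname{dist}(y)\le\epsilon/2<\delta_{k+1}/2$, we obtain
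$$\delta_{k+1}\le4B_{\theta_k}(y)+4\beta_k/K.\tag{11}$$

*Solving the recursion.* We have $y\ne0$, and so $H(y)\ge1$. Let $k_0$ be the least integer with $4^{k_0}\ge H(y)$. For $k=k_0+l$ with $l\ge0$,
$$B_{\theta_k}(y)\le\theta_kH(y)+\sqrt{\theta_k\,\delta H(y)}\le2\delta\,2^{-l}.$$
Put $X_l=2^l\beta_{k_0+l}/\delta$, so that $X_0\le12$. Then (11) gives
$$\delta_{k_0+l+1}\le\delta\,2^{-l}\,(8+4X_l/K).\tag{12}$$
Substituting into (9) gives $X_{l+1}\le X_l+96+48X_l/K$. Since $K=48I$, this reads
$$X_{l+1}+2K\le(1+1/I)(X_l+2K).$$
Using $K\ge288$, we conclude that for all $l\le I$,
$$X_l\le2.72\,(12+2K)-2K\le4K .$$

If stage $k_0+I+1$ were started, then (12) would give $\delta_{k_0+I+1}\le24\,\delta\,2^{-I}<\epsilon$, a contradiction. So the algorithm stops by stage $k_0+I$. By (10), its total number of steps is at most
$$8(K+1)\Big(\sum_{k<k_0}12\cdot4^k+\sum_{l=0}^I4K\,2^l\,4^{k_0}\Big)=O\big(K^2\,2^I\,4^{k_0}\big).$$
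Finally, $4^{k_0}\le4H(y)$, $\ 2^I\le64\delta/\epsilon$ and $K=O(\log(2\delta/\epsilon))$. ∎

### 3.3 Proof of Corollary 5

The restarted algorithm makes at most $\lceil\log_2(\delta/\epsilon)\rceil$ calls. Each anchor belongs to $\mathcal F$, because it was reached by updates. A call starts with some error $\delta'>\epsilon$ and has a target $\epsilon'\ge\epsilon$ with $\delta'/\epsilon'\le2$. By Theorem 3, it uses $O(M\log(3+M/\epsilon))$ updates. This proves the first bound.

For the second bound, take a schedule of at most $N$ updates from the anchor to a point $y$ with error at most $\epsilon/2$. Lemma 6 gives $\|y\|_\infty\le2R$, so its cost is at most $N+4nR$. By Theorem 4, the call uses $O\big((N+nR)\log(3+R/\epsilon)\big)$ updates. ∎

## 4 Comparison with earlier algorithms

### 4.1 A separation from Sinkhorn, Greenkhorn and Greedy Stochastic Sinkhorn

Theorem 3 fails for each of the earlier rules, whatever sampling function is used. A single instance shows this for all of them.

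**Theorem 12.** *Let $n\ge4$ be even, and let $q\ge40n$ and $T\ge nq$ be integers. There are a positive $n\times n$ matrix $A$ and positive marginals with the following properties.*

1. *Algorithm 1 reaches error $\delta/4$ in $O(q)$ updates. In particular, $\operatorname{OPT}(A,\delta/4)=O(q)$.*
2. *Sinkhorn needs more than $nq/16$ updates to reach error $\delta/2$.*
3. *For every sampling function $\varphi$, Greedy Stochastic Sinkhorn needs more than $nq/16$ updates to reach error $\delta/2$, with probability at least $1/2$.*
4. *Greenkhorn needs more than $T$ updates to reach error $\delta/2$.*

*Proof.* We first construct a block diagonal matrix and then make it positive. Put
$$\nu=\frac1{20q(n-2)},\qquad\eta=\frac12-\frac3{80q}.$$
The *main block* is
$$\eta\begin{pmatrix}1-1/q&1/q\\0&1\end{pmatrix},$$
and its four lines have target $\eta$. The other $n-2$ blocks are single entries equal to $\nu$. Half of them have row and column targets $(\nu,2\nu)$, and the other half have targets $(2\nu,\nu)$. Both marginals sum to one. The error is $\delta=(2\eta+1/20)/q$, which lies between $1.03/q$ and $1.05/q$. We record three properties.

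*(a) A nearby scaling has small error.* Divide the second column by $20$ and multiply the second row by $20$. Multiply the first column by $(1-\frac1{20q})/(1-\frac1q)$. This replaces $q$ by $20q$ inside the displayed matrix. The corresponding vector $y$ has three nonzero entries, each of size at most $\log20$, and $\operatorname{dist}(y)\le0.1/q<\delta/8$.

*(b) Along any sequence of exact updates, at least $n-2$ lines have strictly larger violation than every main line.* Each single entry always equals $\nu$ or $2\nu$. So one of its two lines has $\rho_a\ge(1-\log2)\nu>0.3\nu$. The error of the main block never exceeds $2\eta/q$, and its four residuals sum to zero. Hence every main line satisfies $|s_a/\eta-1|\le1/q$, and therefore $\rho_a\le\eta/q^2<0.3\nu$.

*(c) The error exceeds $\delta/2$ as long as at most $q/2$ exact updates have been made on main lines.* The error of the main block is at least twice its upper right entry. By the estimate in (b), each main update multiplies that entry by at least $(1+1/q)^{-1}$. The error is thus at least $(2\eta/q)\exp(-1/2)>0.59/q>\delta/2$.

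Now replace all zero entries by $\zeta>0$. There are finitely many sequences of at most $T$ exact updates. Along each of them, the errors and violations depend continuously on $\zeta\ge0$. For small $\zeta$, we therefore still have $\delta>1/q$ and $\operatorname{dist}(y)<\delta/8$, and (b) and (c) still hold during the first $T$ updates.

Since $H(y)=O(q)$, Theorem 4(ii) proves claim 1. Sinkhorn makes two main updates in each pass of $n$ updates, so (c) proves claim 2.

By (b), Greedy Stochastic Sinkhorn chooses a main line with conditional probability at most $4/(n+2)$ at each step. Its expected number of main updates in the first $nq/16$ steps is at most $q/4$. Markov's inequality and (c) prove claim 3.

By (b), Greenkhorn chooses no main line in its first $T$ steps. With (c), this proves claim 4. ∎

### 4.2 Iteration cost and block algorithms

All line sums can be maintained in $O(n)$ operations per update, as in Abid and Gower (2018, Section 4.1). Finding the active lines also takes $O(n)$ operations. The $k_0+I+1$ possible stages add no more than the bound of Theorem 4(ii). A restart only requires storing a new anchor. After $O(n^2)$ operations to compute the initial sums, the running time is therefore $O(n)$ times our bounds on the number of updates. With $q=40n$ in Theorem 12, this is $O(n^2)$ operations, against $\Omega(n^3)$ for the usual dense implementations of the other methods.

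The choice among active lines is free, so it can be greedy or randomized with any sampling function. Moreover, updating a row does not change the residual of another row. Any set of active rows, or any set of active columns, can thus be updated in parallel with the same bound on the total number of updates.

## 5 Conclusion

We have shown that, up to a logarithmic factor, no selection rule can quarter the marginal error at a lower cost than Anchored Greenkhorn needs to halve it. This holds on every instance, and the cost is governed by a weighted $\ell_{1/2}$ distance to the approximate solutions.

The comparison has limits. It loses a factor two in the accuracy, and it charges schedules for the size of their scaling vectors. Over many halvings, we either pay the factor $\delta/\epsilon$ of Theorem 3 or compare guarantees over a closed class. The benchmark excludes over-relaxed, momentum and second-order methods, such as those of Cohen et al. (2017). We have not optimized the constants or tested the algorithm numerically.
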